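# Tail Latency for Inference: When Can Costly Preemption Beat FCFS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preemption is the standard remedy for head-of-line blocking, but in transformer inference the jobs that block longest are also the most expensive to resume. We determine how far preemption can improve the asymptotic response-time tail in the single-server model of Ni and Tripathi, where arrivals are Poisson, sizes are unknown, and only the running job keeps its state.

For lognormal sizes with log-variance $\sigma^2$, load $\rho$, and a restoration time of $\gamma$ times the attained service, there is a sharp threshold at
$$\gamma^*=\min\{1,\ (1-\rho)(e^{\sigma^2}-1)\}.$$
Above it, FCFS is tail-optimal up to the constant factor $1/(1-\rho)$. Below it, the tail at $t$ can be improved by a power of $t$. We find the optimal power, and approach it arbitrarily closely with a policy that preempts at geometrically spaced ages and delays re-entry into an FCFS queue. The same theorems cover heavy-tailed Weibull sizes, where every positive linear cost lies above the threshold. For regularly varying sizes of index $\alpha>1$ and a cost of order $a^q$ at age $a$, with $0<q\le1$, we find the optimal tail up to a constant factor. Its index is $\min\{\alpha,(\alpha-1)/q\}$.

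## 1 Introduction

Inference services are usually held to latency percentiles, and a single long request can spoil a percentile in two ways. If it keeps the server, every request behind it is late. If it yields too readily, it is very late itself. A scheduler has to balance these risks without knowing the request's size.

The KV cache makes the balance harder to strike. A request's state grows as it is served, and a preempted request must reload that state before continuing. Each preemption therefore adds work, and the reload itself blocks the server. Ni and Tripathi [1] captured these effects in the $M/G^g/1_\beta^C$ queue. They showed that the Gittins policy can be unstable there, and computed the mean response time of a policy with equally spaced preemption thresholds, called MLPT.

Their work raises a question about the model itself: how much head-of-line blocking can *any* scheduler remove when the cost of preemption grows with service? We answer it for the response-time tail $\mathbb P(T>t)$, at fixed load and as $t\to\infty$.

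### 1.1 Contributions

Our main results concern a class of size distributions that contains the lognormal and heavy-tailed Weibull laws (Assumption 1). For this class we identify the exact optimal tail exponent. Theorem 2 gives a lower bound for all policies that do not know job sizes, including randomized, state-dependent and idling ones. Theorem 3 approaches the bound arbitrarily closely with an explicit policy, Multi-Level Delayed Re-entry (MLDR). Theorem 1 shows that above an explicit cost threshold, FCFS is optimal up to the factor $1/(1-\rho)$.

For the lognormal workload and linear cost studied in [1], the threshold is $\gamma^*=\min\{1,(1-\rho)(e^{\sigma^2}-1)\}$. Below it, no MLPT policy has the optimal exponent. However, a hybrid of MLPT and MLDR comes arbitrarily close to both MLPT's mean and the optimal exponent (Corollary 2).

For regularly varying sizes of index $\alpha>1$ and costs of order $a^q$, with $0<q\le1$, Theorem 4 gives bounds that match up to a constant factor. The tail index of free preemption is attainable exactly when $q\le1-1/\alpha$.

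### 1.2 Related Work

**Preemption Overhead.** Scully [2] posed the problem of optimal $M/G/1$ scheduling with preemption delays. Ramakrishna, Peng and Scully [3] derive response-time transforms for class-based priority with overhead. Scully and Harchol-Balter [4] tune checkpoints of constant cost for the mean. The papers [1, 3, 4] analyze particular policies, whereas we optimize over all policies.

**Tail-Optimal Scheduling.** The FCFS tail for subexponential sizes is due to Pakes [5]. For regularly varying sizes, non-preemptive policies lose one power of $t$ [6], while several policies with free preemption lose none [7]. Scully et al. [8] give general sufficient conditions for the latter behavior. Theorem 4 connects these two regimes. Li, Harchol-Balter and Scheller-Wolf [9] show that favoring large jobs improves heavy tails in multiserver queues.

Serving jobs in order of shifted arrival times is the idea behind the Boost policy of Yu and Scully [10]. Harlev, Yu and Scully [11] let the shift depend on age. Both papers treat light tails without overhead. MLDR borrows their idea.

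**Geometric Thresholds.** Jäger, Klimm, Schicker and Warode [12] study the same linear cost for a batch of jobs, under worst-case completion-time objectives, and also use geometric thresholds. Our argument that geometric spacing is optimal follows the pattern of lower bounds for doubling strategies [13]. The work specific to our setting is to reduce the tail of an arbitrary queuing policy to such a deterministic problem, and then to match its solution.

## 2 System Model

### 2.1 Memory Footprint and Preemption Cost

Jobs arrive at an initially empty single server at the times $A_1<A_2<\cdots$ of a Poisson process of rate $\lambda$. As in [1], a job of intrinsic size $L>0$ slows to speed $\beta$ once it has received $\ell_C$ units of work. Its service time is
$$S=L+(1/\beta-1)(L-\ell_C)^+ .$$
Service times are i.i.d. with tail $\bar F$, and $\rho=\lambda\mathbb E[S]<1$. From now on, "size" means $S$. A job's *age* is the server time it has received, excluding overhead.

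Only the running job keeps its state. A *run* is an interval during which one job holds the server, and it ends in completion or preemption. A run that starts at age $a$ begins with $c(a)$ units of restoration, after which the age can grow at rate one. An interrupted restoration is lost. The function $c$ is nondecreasing with $c(0)=0$. In [1], $c(a)=\gamma g(a)$ for a memory footprint $g$, and the main case is $c(a)=\gamma a$.

### 2.2 Policies and Their Tails

A policy may use $\lambda$, $F$, $c$, the observed history and independent randomness. It learns a size only when the job completes. It may idle, and it starts finitely many runs in bounded time.

We do not assume stationarity. For events $E_j$ indexed by jobs, set
$$\bar{\mathbb P}(E_j)=\limsup_{z\to\infty}\frac1{\lambda z}\sum_j\mathbb P(A_j\le z,\ E_j).$$
This quantity is finitely subadditive. If $T_j$ is the response time of job $j$ under policy $\pi$, the tail of $\pi$ is $\bar T_\pi(t)=\bar{\mathbb P}(T_j>t)$. For a stable regenerative policy, this is the usual steady-state tail. Always $\bar T_\pi\ge\bar F$.

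### 2.3 Job Size Distributions

Let $h$ be the hazard rate of $S$, and put
$$b(x)=1/h(x),\qquad w(x)=b(x)\ln b(x).$$
The following assumption holds everywhere except in Section 4.4.

**Assumption 1.** For large $x$, $h$ is continuous and decreasing. It is regularly varying with index $-\nu$, where $0<\nu\le1$. Moreover,
$$w(x)/x\to s\in[0,\infty),\qquad c(x)/w(x)\to\kappa\in[0,\infty].$$

We modify $w$ on a bounded interval so that it is positive, continuous and nondecreasing. The two main examples, with or without the slowdown, are:

- If $L$ is lognormal with log-variance $\sigma^2$, then $\nu=1$ and $s=\sigma^2$. The cost $\gamma a$ gives $\kappa=\gamma/\sigma^2$.
- If $L$ is Weibull with shape $1-\nu\in(0,1)$, then $w(x)=\Theta(x^\nu\ln x)$ and $s=0$. Every positive linear cost gives $\kappa=\infty$.

Let $f(y)=(e^{sy}-1)/s$, read as $f(y)=y$ when $s=0$, and define
$$x\oplus y=x+f(y)\,w(x).$$
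Fix $\zeta=\nu/2$. A nonnegative random variable is *tame* if its tail is $O(x^m\bar F(x))$ for some $m$. A function of $t$ is *negligible* if it is $O(t^{-m}\bar F(t))$ for every $m$. Appendix A proves the following estimates.

**Lemma 1.**

(a) For fixed real $y$, $(x\oplus y)/x\to e^{sy}$ and $\bar F(x\oplus y)=\bar F(x)\,b(x)^{-y+o(1)}$.

(b) $\mathbb E(S-x)^+\sim b(x)\bar F(x)$, $\ \mathbb E[S;S>2x]=o(b(x)\bar F(x))$, and $\bar F(x\pm x^\zeta)\sim\bar F(x)$.

(c) If $X$ and $Y$ are independent and tame, then $\mathbb P(X+Y>t,\ X>t^\zeta,\ Y>t^\zeta)$ is negligible.

(d) The following are tame: $S+C_0w(S)$ for any constant $C_0\ge0$; a tame law reweighted by a positive power of $x$; and the stationary workload of a stable $M/G/1$ queue with tame sizes.

(e) $\bar T_{\rm FCFS}(t)\sim\lambda b(t)\bar F(t)/(1-\rho)$.

Define the *tail exponent* of a policy as
$$\eta(\pi)=\limsup_{t\to\infty}\frac{\ln\big(\bar T_\pi(t)/\bar F(t)\big)}{\ln b(t)}.$$
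A system without queuing would have exponent $0$, and FCFS has exponent $1$.

The exponent determines the extreme percentiles. Let $Q_\pi(p)$ and $Q_S(p)$ be the $(1-p)$-quantiles of response time and size. By Lemma 1(a),
$$\limsup_{p\to0}\frac{Q_\pi(p)-Q_S(p)}{w(Q_S(p))}=f(\eta(\pi)).\tag{1}$$
For lognormal sizes, this says that $\limsup_{p\to0}Q_\pi(p)/Q_S(p)=e^{\sigma^2\eta(\pi)}$.

## 3 The Tail Limits of a Memory-Constrained Queue

For a target exponent $\eta$, write
$$U=f(\eta),\qquad V=-f(\eta-1).$$
Informally, a job of age $a$ can afford to have lost $Uw(a)$ units of time. The jobs queued behind it are more numerous, so they can afford to have waited only $a-Vw(a)$.

Call $\eta\in(0,1)$ *feasible* if some $r>1$ satisfies
$$(1-\rho)U>\frac{\kappa r}{r-1}+\rho Vr,\qquad s(\kappa+Vr)<1.\tag{2}$$
Let $\eta^*$ be the infimum of the feasible values, or $1$ if there are none. As $\eta\uparrow1$, $U$ increases to $f(1)$ and $V$ decreases to $0$. Choosing first $r$ large and then $\eta$ near $1$ shows that
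$$\eta^*<1\iff\kappa<\kappa^*:=\min\{(1-\rho)f(1),\ 1/s\},\tag{3}$$
where $1/0=\infty$.

To obtain lower bounds, we study how a policy treats a job that never completes. The *shadow system* of job $j$ sets $S_j=\infty$ and keeps all other randomness unchanged. It is independent of $S_j$, and it agrees with the real system until job $j$ completes. In the shadow system, define:

- $\tau(a)$, the time from $A_j$ until the age of job $j$ begins to exceed $a$;
- $R(a)$, the sum of $c(p)$ over the distinct ages $p\le a$ at which job $j$ is preempted;
- $p(a)$, the largest such age, or $0$ if there is none;
- $I(a)$, the time other jobs hold the server during $[A_j,A_j+\tau(a)]$;
- $\Delta(a)=R(a)+I(a)$.

Then $\Delta(a)\le\tau(a)-a$. The function $\Delta$ is nondecreasing, and it is constant from one preemption age until the next.

**Lemma 2 (Constraints on a long job).** Suppose $\eta(\pi)<\eta<\infty$, and let $\epsilon>0$. There is $\delta>0$ such that, for all large $a$, the following hold outside an event of $\bar{\mathbb P}$-measure at most $b(a)^{-\delta}$:

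(A) $\tau(a)\le a+Uw(a)$, and hence $\Delta(a)\le Uw(a)$.

(B) $(1-\rho)\Delta(a)\ge R(a)+(\rho V-\epsilon)w(a)$.

(C) If $s>0$, then $c(p(a))+(V-\epsilon)w(a)\le p(a)$.

*Proof.* Write $w,b,\tau$ for their values at $a$. Put $t_1=a\oplus\eta=a+Uw$ and $t_2=a\oplus(\eta-1)=a-Vw$. Both are $\Theta(a)$.

Choose a constant $K_0\ge U+V$ such that, when $s>0$, also $t_1\le K_0w$. Let $\epsilon_1=\rho\epsilon/2$, and choose $m$ with $K_0\lambda\mathbb E[S;S>m]\le\epsilon_1/2$. A job is *short* if its size is at most $m$. It is *overdue* if it arrived in $(A_j,A_j+\tau-t_2)$ and is still present at $A_j+\tau$. We exclude three events of the shadow system.

Let $E^1_j$ be the event $\tau>t_1$. Together with $S_j>a$, it forces $T_j>t_1$. Independence and Lemma 1(a) give
$$\bar F(a)\,\bar{\mathbb P}(E^1_j)\le\bar T_\pi(t_1)\le\bar F(a)\,b^{\eta(\pi)-\eta+o(1)}.$$

Let $E^2_j$ be the event that $\tau\le t_1$ and at least $\epsilon_1w/m$ jobs are overdue. If also $S_j>a$, each overdue job $i$ has $T_i>t_2$ in the real system. In that case job $j$ receives $a$ units of service during $[A_i-t_1,A_i+t_1]$. A given $i$ is therefore counted for at most $2t_1/a=O(1)$ jobs $j$. Hence
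$$\frac{\epsilon_1w}{m}\,\bar F(a)\,\bar{\mathbb P}(E^2_j)\le O(1)\,\bar T_\pi(t_2)\le\bar F(a)\,b^{1+\eta(\pi)-\eta+o(1)},$$
and $w\ge b$ gives $\bar{\mathbb P}(E^2_j)\le b^{\eta(\pi)-\eta+o(1)}$.

Let $E^3_j$ be the event that, for some $0\le u<u'\le K_0w$, the short jobs arriving in $(A_j+u,A_j+u')$ have total size below $\rho(u'-u)-\epsilon_1w$. The centered input of short jobs is a martingale with variance $O(w)$ on this interval. Doob's inequality gives $\bar{\mathbb P}(E^3_j)=O(1/w)$.

Suppose none of the three events occurs. Then (A) holds. The overdue short jobs have total size at most $\epsilon_1w$, and every other short job that arrived in $(A_j,A_j+\tau-t_2)$ has completed. Thus
$$I(a)\ge\rho(\tau-t_2)-2\epsilon_1w\ge\rho\big(\Delta(a)+Vw\big)-\epsilon w,$$
where the first inequality is trivial if $\tau\le t_2$. Substituting $I=\Delta-R$ gives (B).

The run in progress at $A_j+\tau$ has lasted a time $\ell\ge c(p(a))+a-p(a)$. Every job arriving in its first $(\ell-t_2)^+$ time units is overdue. When $s>0$, the run lies within $K_0w$ of $A_j$, so $\rho(\ell-t_2)\le2\epsilon_1w$. This gives (C). ∎

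We apply the lemma on a grid $x_0<x_1<\cdots$ defined by $w(x_i)=(1+\epsilon)^iw(x_0)$. For a given $N$, let $G_j$ be the event that (A)–(C) hold at $x_0,\dots,x_N$. Since $w\le b^2$, uniformly in $N$ we have
$$\bar{\mathbb P}(G_j^c)\le\xi:=\sum_{i\ge0}b(x_i)^{-\delta},\qquad \xi\to0\ \text{ as }x_0\to\infty.\tag{4}$$

**Theorem 1 (Above the threshold).** Under Assumption 1, if $\kappa>\kappa^*$, then every policy satisfies
$$\limsup_{t\to\infty}\frac{\bar T_\pi(t)}{\bar T_{\rm FCFS}(t)}\ge1-\rho.$$
If $\eta(\pi)\le1$, the same bound holds for the lower limit.

*Proof.* If $\eta(\pi)>1$, the upper limit is infinite. Otherwise Lemma 2 applies with any $\eta>1$.

Suppose that $G_j$ holds and that the shadow job is preempted at an age in $(x_{i-1},x_i]$, where $1\le i\le N$. Let $p=p(x_i)$. By (A) and (B),
$$c(p)/w(p)\le(1+\epsilon)\big((1-\rho)U+\rho|V|+\epsilon\big).$$
When $s>0$, (C) also gives
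$$c(p)/w(p)\le p/w(p)+(1+\epsilon)(|V|+\epsilon).$$
As $\eta\downarrow1$, $\epsilon\downarrow0$ and $p\to\infty$, these bounds tend to $(1-\rho)f(1)$ and $1/s$. Since $\kappa>\kappa^*$, we can fix $\eta$ and $\epsilon$ so that one of them fails for all large $p$. For large $x_0$, therefore, $G_j$ rules out every preemption at ages in $(x_0,x_N]$.

Given $t$, choose $N$ with $x_N>2t$, and put $Y_j=(S_j-x_0-t)^+\mathbf 1\{S_j\le2t\}$. Let $n_j$ count the arrivals in the $Y_j$ time units after the shadow stopping time $A_j+\min\{\tau(x_0),x_0\oplus\eta\}$. Given $A_j$ and $S_j$, this count is Poisson with mean $\lambda Y_j$.

On $G_j$, these $n_j$ jobs arrive during the final run of job $j$ and wait longer than $t$. Runs are disjoint, so no job is counted twice. We have
$$n_j\mathbf 1_{G_j}\ge\lambda Y_j\mathbf 1_{G_j}-|n_j-\lambda Y_j|,$$
and $Y_j$ is independent of $(A_j,G_j)$. Averaging over $j$ gives
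$$\bar T_\pi(t)\ge(1-\xi)\lambda\,\mathbb E Y_1-\mathbb E\sqrt{\lambda Y_1}.$$
By Lemma 1(b), $\mathbb EY_1\sim b(t)\bar F(t)$. Also $\mathbb E\sqrt{Y_1}\le(\bar F(t)\,\mathbb EY_1)^{1/2}=o(b(t)\bar F(t))$. Now use Lemma 1(e), let $t\to\infty$, and then let $x_0\to\infty$. ∎

**Theorem 2 (Lower bound on the exponent).** Under Assumption 1, every policy has $\eta(\pi)\ge\eta^*$.

*Proof.* Theorem 1 covers $\kappa=\infty$. Let $\kappa<\infty$, and suppose $\eta(\pi)<\eta<1$, so that $V>0$. It suffices to show that every value in $(\eta,1)$ is feasible.

If $\kappa=0$, then (A) and (B) give $(1-\rho)U\ge\rho V$ on letting $\epsilon\to0$. Also $sV<1$. Every larger exponent is then feasible with $r$ close to $1$.

Now let $\kappa>0$. We will find $r>1$ that satisfies (2) with weak inequalities. This is enough, because $U$ strictly increases and $V$ strictly decreases in $\eta$.

Take $\epsilon$ small. Take $x_0$ so large that $\xi<1$ and that, for $x\ge x_0$, we have $c(x)\ge(\kappa-\epsilon)w(x)$ and $x/w(x)\le1/s+\epsilon$. By (4), for every $N$ some shadow path satisfies $G_j$. Fix such a path. By (A) and monotonicity,
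$$\Delta(a)\le(1+\epsilon)Uw(a)\qquad(x_0\le a\le x_N).\tag{5}$$

Let $p_1<\dots<p_M$ be the preemption ages in $(x_0,x_N)$, and put $p_0=x_0$ and $p_{M+1}=x_N$. Define
$$w_n=w(p_n),\qquad r_n=\frac{w_{n+1}}{w_n},\qquad z_n=\frac{w_1+\dots+w_n}{w_n}.$$
Since $(\kappa-\epsilon)z_nw_n\le R(p_n)\le\Delta(p_n)$, (5) gives $z_n\le Z:=4U/\kappa$ for $n\le M$.

If $r_n>1+\epsilon$, the last grid point $x$ below $p_{n+1}$ lies in $(p_n,p_{n+1})$. It has $\Delta(x)=\Delta(p_n)$ and $w(x)\ge w_{n+1}/(1+\epsilon)$. Applying (B) at $x$ and (5) at $p_n$ gives
$$(1-\rho)(1+\epsilon)U\ge(\kappa-\epsilon)z_n+\frac{(\rho V-\epsilon)r_n}{1+\epsilon}.\tag{6}$$
If also $s>0$ and $n\ge1$, then (C) at $x$ gives
$$\kappa-\epsilon+\frac{(V-\epsilon)r_n}{1+\epsilon}\le\frac1s+\epsilon.\tag{7}$$

By (6), every $r_n$ is at most a constant $r_{\max}$ that does not depend on $\epsilon$ or $N$. Hence $r_{\max}^{M+1}\ge(1+\epsilon)^N$, and we may choose $N$ so large that $M-1\ge Z/\epsilon$. Then some $n$ with $1\le n<M$ has $z_{n+1}\le z_n+\epsilon$. Because $z_{n+1}=1+z_n/r_n$, this means
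$$z_n\ge(1-\epsilon)\frac{r_n}{r_n-1}.\tag{8}$$
In particular $r_n\ge1+(1-\epsilon)/Z>1+\epsilon$, so (6) applies to this $n$, and so does (7) when $s>0$.

As $\epsilon\to0$, the selected ratios stay in a compact subset of $(1,\infty)$. By (6)–(8), any limit point $r$ satisfies (2) with weak inequalities. ∎

## 4 Scheduling Design

### 4.1 Motivation from the Lower Bound

The MLPT-$(\theta,k)$ policy of [1] preempts at ages $\theta,2\theta,\dots,(k-1)\theta$ and serves the levels in strict priority. For finite $k$, the last run is uninterrupted. In a stable system, a Poisson arrival finds more than $t$ units of such a run remaining with probability at least $\lambda\mathbb E(S-k\theta-t)^+$. The exponent is therefore at least $1$. For $k=\infty$ and $c(a)=\gamma a$ with $\gamma>0$, a job of size $x$ pays overhead of order $x^2$. The tail is then at least $\bar F(O(\sqrt t))$, and the exponent is infinite.

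The proof of Theorem 2 suggests two changes. Thresholds should be geometric on the scale $w$, and a demoted job should lose only a limited amount of time.

> **Algorithm 1: MLDR**, with thresholds $0=a_0<a_1<\cdots$ and delays $0=D_0<D_1<\cdots$.
>
> 1. A job arriving at time $A$ starts at level $0$. At level $n$, its *stamp* is $A+D_n$.
> 2. When the server is free, select the job with the smallest stamp. If no stamp has been reached yet, idle until one is.
> 3. Restore the selected job, at level $n$, and serve it until it completes or reaches age $a_{n+1}$.
> 4. If it has not completed, preempt it and move it to level $n+1$.

As in [1], the overhead is paid at every threshold, even if the same job is selected again.

A job of size $x\in(a_n,a_{n+1}]$ consists of *pieces* $i=0,\dots,n$, of lengths
$$H_i=c(a_i)+\min\{x,a_{i+1}\}-a_i.$$
MLDR is exactly an FCFS queue of pieces in which piece $i$ is released at time $A+D_i$. Write
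$$D(x)=D_n,\qquad \hat S=\sum_iH_i,\qquad X=\hat S+D(S).$$
We always choose the parameters so that $\lambda\mathbb E X<\rho'$ for some $\rho'\in(\rho,1)$.

Extend the arrivals to the whole time axis, and let $\Gamma(u)$ be the work released in $[-u,0]$. The stationary workloads at speeds $1$ and $\rho'$ are
$$W=\sup_{u\ge0}\{\Gamma(u)-u\}\ \le\ W'=\sup_{u\ge0}\{\Gamma(u)-\rho'u\}.$$

We use Mecke's formula [14]: the expected sum over the points of a Poisson process equals an integral against its intensity, with the remaining points replaced by an independent copy of the process. Adding pieces cannot shorten a response time. Hence $\bar T_{\rm MLDR}(t)\le\mathbb P(T>t)$, where $T$ is the response time of an independent job inserted into the stationary system.

**Lemma 3.** $W$ and $W'$ are at most the workloads of $M/G/1$ queues with the same arrivals, sizes $X$, and speeds $1$ and $\rho'$ respectively.

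*Proof.* Fix $u$ with $\Gamma(u)>0$. Let $J$ be the earliest job contributing to $\Gamma(u)$, arriving at time $-u'$. Then $u'\le u+D(S_J)$. The values $X$ of the jobs arriving in $[-u',0]$ sum to at least $\Gamma(u)+D(S_J)$. At speed $v\le1$, the $M/G/1$ workload is therefore at least $\Gamma(u)+D(S_J)-vu'\ge\Gamma(u)-vu$. ∎

### 4.2 Response-Time Tail of the MLDR Policy

Fix a feasible $\eta$ and a ratio $r$ satisfying (2). Choose $\rho'\in(\rho,1)$ and $\kappa'>\kappa$ so that (2) still holds with these values. For large $a_1$ and $n\ge1$, set
$$w(a_{n+1})=r\,w(a_n),\qquad R_n=\sum_{i=1}^nc(a_i),\qquad D_n=\frac{R_n+Vw(a_{n+1})}{1-\rho'}.\tag{9}$$
If $a_1$ is large enough, then for all $n\ge1$,
$$R_n\le\frac{\kappa'r}{r-1}w(a_n),\qquad c(a_n)+Vw(a_{n+1})\le a_n.\tag{10}$$
The second inequality comes from the second condition in (2). The first gives
$$X\le S+C_0w(S)\mathbf 1\{S>a_1\},\tag{11}$$
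with $C_0$ independent of $a_1$. Thus $\lambda\mathbb EX<\rho'$ for large $a_1$. By Lemmas 1(d) and 3, $X$ and $W'$ are tame.

The analysis gives speed $1-\rho'$ to one job and speed $\rho'$ to all the others. Let $\phi(x,u)$ be the workload, $u$ time units after arrival, of a queue of speed $1-\rho'$ fed only by the pieces of one job of size $x$. The supremum formula shows that the true workload is at most the sum of the two separate workloads.

**Lemma 4 (One long job).** Let $x\in(a_n,a_{n+1}]$ with $n\ge1$. Then
$$\phi(x,D_m)\le\min\{x,a_{m+1}\}\oplus(\eta-1)\qquad(1\le m\le n),$$
$$\Psi(x):=D(x)+\phi(x,D(x))\le x\oplus\eta.$$

*Proof.* The value $\phi(x,D_m)$ is the maximum over $0\le l\le m$ of
$$\sum_{i=l}^mH_i-(1-\rho')(D_m-D_l).$$
By (9), the term $l=0$ equals $\min\{x,a_{m+1}\}-Vw(a_{m+1})$. A term with $l\ge1$ is smaller by $a_l-c(a_l)-Vw(a_{l+1})$, which is nonnegative by (10). This proves the first claim. Taking $m=n$ and using (10) and (2),
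$$\Psi(x)=x+\frac{R_n+\rho'Vr\,w(a_n)}{1-\rho'}\le x+Uw(a_n)\le x\oplus\eta.\qquad∎$$

**Lemma 5 (Workload tail).** $\mathbb P(W>t)\le\bar F(t)\,b(t)^{\eta+o(1)}$.

*Proof.* Call a job $J$ arriving at time $-u\le0$ *large* if $X_J>(t+u)^\zeta$. Let $W'_{-J}$ be $W'$ computed without $J$. Then
$$W\le\phi(S_J,u)+W'_{-J}\le X_J+W'_{-J}.$$
We split the event $W>t$ into three cases.

*No job is large.* By Lemma 3, there is an integer $u\ge1$ for which the values $X$ of the jobs arriving in $[-u,0]$ sum to more than $t+u-1$. Each is at most $(t+u)^\zeta$. Choose $\delta>0$ with $e^\delta\rho'<1$, and put $\vartheta=\delta(t+u)^{-\zeta}$. Chernoff's bound for the truncated compound Poisson sum gives probability at most
$$\exp\{-\vartheta(t-1+(1-e^\delta\rho')u)\}=\exp\{-\Omega((t+u)^{1-\zeta})\}.$$
The sum over $u$ is negligible, because $-\ln\bar F(t)\le t^{1-\nu+o(1)}$ and $\zeta<\nu$.

*Some large job has $W'_{-J}>t^\zeta$.* A large job arrived at most $X_J^{1/\zeta}$ time units ago. By Mecke's formula, the probability of this case is at most
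$$\lambda\,\mathbb E\big[X^{1/\zeta};\ X>t^\zeta,\ W'>t^\zeta,\ X+W'>t\big],$$
with $X$ and $W'$ independent. This is negligible by Lemma 1(c) and (d).

*Some large job has $W'_{-J}\le t^\zeta$.* Then $\phi(S_J,u)>t':=t-t^\zeta$. Let $y$ be the smallest solution in $[a_1,\infty)$ of $y\oplus(\eta-1)=t'$. For large $t$, Lemma 4 and $\phi(x,0)\le a_1$ imply $S_J\ge y$.

For a job of size $x\ge y$, the function $\phi(x,\cdot)$ never exceeds $x$ and drains after time $D(x)$. It therefore spends at most
$$D(x)+\frac{x-t'}{1-\rho'}=O\big(w(y)+x-y\big)$$
time above $t'$. Here we used $t'=y-Vw(y)$ and $D(x)=O(w(x))$. We also used that $w(x)$ is $O(w(y))$ for $x\le2y$ and $O(x-y)$ otherwise.

By Mecke's formula and Lemma 1(b), this case has probability $O(w(y)\bar F(y))$. Finally, Lemma 1(a) and (b) give $\bar F(y)=\bar F(t)b(t)^{\eta-1+o(1)}$ and $w(y)=b(t)^{1+o(1)}$. ∎

**Theorem 3 (The optimal exponent).** Under Assumption 1, for every feasible $\eta$ and all sufficiently large $a_1$, MLDR with parameters (9) has exponent at most $\eta$. Consequently,
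$$\inf_\pi\eta(\pi)=\eta^*.$$

*Proof.* The inserted job's response time is $D(S)$ plus the workload just after its last piece is released. Let $W$ and $W'$ be the workloads of the other jobs at that moment. By stationarity, they have their stationary law and are independent of $S$. We have both
$$T\le X+W\qquad\text{and}\qquad T\le\Psi(S)+W',$$
where $\Psi(S)=S$ if $S\le a_1$. With $t'=t-t^\zeta$, it follows that
$$\mathbb P(T>t)\le\mathbb P(W>t')+\mathbb P(\Psi(S)>t')+\mathbb P(X+W'>t,\ X>t^\zeta,\ W'>t^\zeta).$$

The first term is at most $\bar F(t)b(t)^{\eta+o(1)}$ by Lemma 5. By Lemma 4, the second is at most $\bar F(y)$, where $y$ is the smallest solution of $y\oplus\eta=t'$. Lemma 1(a) gives the same bound for it. The third term is negligible by Lemma 1(c).

The last claim follows from Theorem 2, using FCFS when no exponent is feasible. ∎

### 4.3 Finding the Optimal Threshold Ratio

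For $\kappa>0$, the function $\kappa r/(r-1)+\rho Vr$ is convex on $r>1$. Its minimum is $(\sqrt\kappa+\sqrt{\rho V})^2$, attained at $r=1+\sqrt{\kappa/(\rho V)}$. Substituting in (1)–(3) gives explicit answers.

**Corollary 1.**

(a) Let $L$ be lognormal with log-variance $\sigma^2$, and let $c(a)=\gamma a$ with $\gamma>0$. Then $\eta^*<1$ if and only if
$$\gamma<\gamma^*=\min\{1,(1-\rho)(e^{\sigma^2}-1)\}.$$
In that case the optimal limiting quantile ratio $K^*=e^{\sigma^2\eta^*}$ is the infimum of the $K\in(1,e^{\sigma^2})$ for which some $r>1$ satisfies
$$(1-\rho)(K-1)>\frac{\gamma r}{r-1}+\rho(1-Ke^{-\sigma^2})r,\qquad\gamma+(1-Ke^{-\sigma^2})r<1.$$
When the second constraint is slack at the optimum,
$$\sqrt{(1-\rho)(K^*-1)}=\sqrt\gamma+\sqrt{\rho(1-K^*e^{-\sigma^2})},\qquad r^*=1+\sqrt{\frac{\gamma}{\rho(1-K^*e^{-\sigma^2})}}.$$

(b) If $s=0$, as for Weibull sizes, then $\kappa^*=1-\rho$. For $\kappa\le\kappa^*$,
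$$\arcsin\sqrt{\eta^*}=\arcsin\sqrt\rho+\arcsin\sqrt\kappa .$$

For (b), note that feasibility reads $\sqrt{(1-\rho)\eta}-\sqrt{\rho(1-\eta)}>\sqrt\kappa$, and the left side equals $\sin(\arcsin\sqrt\eta-\arcsin\sqrt\rho)$.

In (a), $e^{\sigma^2}-1$ is the squared coefficient of variation of $L$. Preemption thus improves the exponent exactly when restoring a job is faster than serving it again, and the cost factor is below the spare capacity times this variability.

MLDR only needs to act in long busy periods, so it can be combined with a policy tuned for the mean. Appendix B proves the following.

**Corollary 2.** Suppose Assumption 1 holds and $c(a)=\gamma a$. For every stable MLPT-$(\theta,k)$ policy and every $\epsilon>0$, some policy has mean response time at most $\mathbb E[T_{\rm MLPT}]+\epsilon$ and exponent at most $\eta^*+\epsilon$.

### 4.4 Power-Law Job Sizes

For power laws, changing a delay by a constant factor does not affect the order of the tail. What matters is the blocking caused by the restorations themselves.

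**Theorem 4.** Let $\bar F$ be regularly varying with index $-\alpha$, where $\alpha>1$. Let $c(a)=\Theta(a^q)$ as $a\to\infty$, where $0<q\le1$. Define
$$B(t)=\bar F(t)+t^{1/q}\bar F(t^{1/q}).$$
Every policy has $\bar T_\pi(t)=\Omega(B(t))$, and some MLDR policy has $\bar T_\pi(t)=O(B(t))$. The optimal tail index is therefore $\min\{\alpha,(\alpha-1)/q\}$.

*Proof of the lower bound.* We know that $\bar T_\pi\ge\bar F$. We may assume $\bar T_\pi(t)\to0$, since otherwise the claim is trivial.

Choose $x=\Theta(t^{1/q})$ with $\min\{x/2,c(x/2)\}\ge2t$. Let $\mathcal B$ be the set of times at which a job older than $x$ is gaining age. At such a time, the current run has lasted at least $2t$. Indeed, it either began below age $x/2$ or contained a restoration of length at least $c(x/2)$.

Choose $y$ with $\bar T_\pi(y)\le\bar F(2x)/2$. Each job with $S_j>2x$ and $T_j\le y$ contributes at least $x$ to $\mathcal B$, within time $y$ of its arrival. Hence
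$$\liminf_{z\to\infty}z^{-1}\,\mathbb E\,|\mathcal B\cap[0,z]|\ge\lambda x\bar F(2x)/2.$$

For $u\in\mathcal B$, every job that arrived in $(u-2t,u-t)$ has response time above $t$. For each fixed $u\ge2t$, this interval contains at least $\lambda t/2$ arrivals, except with probability $e^{-\lambda t/8}$. Each job is counted for a set of times $u$ of length at most $t$. Integrating over $u$ gives
$$\bar T_\pi(t)\ge\tfrac12\big(\lambda x\bar F(2x)/2-e^{-\lambda t/8}\big)=\Omega\big(t^{1/q}\bar F(t^{1/q})\big).$$

*Proof of the upper bound.* Fix $1<p<\min\{\alpha,2\}$ and $\rho'=(1+\rho)/2$. Choose $\epsilon\le1$ with $(p-1)(1-\rho')/(2\epsilon)\ge\alpha+2$. For $n\ge1$, set
$$a_{n+1}=a_n+c(a_n),\qquad D_n=2a_n/\epsilon.$$
Then $X=S$ when $S\le a_1$, and $X=O(S)$ uniformly over large $a_1$. So we can choose $a_1$ with $\lambda\mathbb EX<\rho'$.

Since $H_n\le2(a_{n+1}-a_n)$, the windows $[A+D_n,\,A+D_n+H_n/\epsilon)$ of a job's pieces are disjoint. Let $Y$ be the total length of all pieces whose windows contain time $0$. A job's other pieces released in $[-u,0]$ have their windows inside that interval, so their total length is at most $\min\{\hat S,\epsilon u\}$. Thus
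$$W\le Y+\sup_{u\ge0}(Z_u-u),\qquad Z_u=\sum_{J:\ -u-D(S_J)\le A_J\le0}\min\{\hat S_J,\epsilon u\}.$$

The variable $Y$ is compound Poisson, with finite intensity $\lambda\mathbb E\hat S/\epsilon$. For $t>a_1$, the intensity of its jumps above $t$ is
$$\frac\lambda\epsilon\,\mathbb E\sum_nH_n\mathbf 1\{H_n>t\}=O\big(\mathbb E[S;\,2c(S)>t]\big)=O\big(t^{1/q}\bar F(t^{1/q})\big),$$
by Karamata's theorem [15]. The bound is regularly varying with negative index. Stochastic domination and the random-sum theorem stated in Appendix A give $\mathbb P(Y>t)=O(B(t))$.

The variable $Z_u$ is nondecreasing in $u$. It is compound Poisson with jumps at most $\epsilon u$, and
$$\mathbb EZ_u=\lambda\mathbb E\big[(u+D(S))\min\{\hat S,\epsilon u\}\big]\le\rho'u,$$
$$\operatorname{Var}Z_u\le\lambda\mathbb E\big[(u+X)\min\{X,u\}^2\big]\le2\lambda u^{3-p}\,\mathbb EX^p.$$
For a compound Poisson variable with variance $v$ and jumps in $[0,m]$, Bennett's inequality bounds the probability of exceeding the mean by $d$ by $(ev/(md))^{d/m}$. Take $m=\epsilon(t+u)$ and $d=(1-\rho')(t+u)/2$. For $t\ge2$, this gives
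$$\mathbb P(Z_u>t+u-1)=O\big((t+u)^{-\alpha-2}\big).$$
Summing over integers $u$ yields $\mathbb P(\sup_u(Z_u-u)>t)=O(t^{-\alpha-1})=o(\bar F(t))$.

Finally, $T\le X+W$ and $\mathbb P(X>t)=O(\bar F(t))$. A union bound completes the proof. ∎

For $q=1$, the optimal order is $t\bar F(t)$, which is the order of the FCFS tail [5]. With power-law sizes, any positive linear cost therefore limits the gain from preemption to a constant factor.

## 5 Numerical Examples

The table evaluates Corollary 1(a) at $\sigma=0.9$, the value used in [1]. FCFS has limiting quantile ratio $e^{0.81}\approx2.25$. The fourth row uses the load and cost of the baseline experiment in [1].

| $\rho$ | $\gamma$ | $\gamma^*$ | $\eta^*$ | $K^*$ | $r^*$ |
|---|---|---|---|---|---|
| 0.5 | 0.01 | 0.62 | 0.51 | 1.51 | 1.2 |
| 0.5 | 0.1 | 0.62 | 0.73 | 1.80 | 2.0 |
| 0.8233 | 0.01 | 0.22 | 0.84 | 1.98 | 1.3 |
| 0.8233 | 0.1 | 0.22 | 0.97 | 2.19 | 3.2 |
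| 0.8233 | 0.25 | 0.22 | 1 | 2.25 | none |

In the baseline experiment, [1] reports that MLPT lowers the mean by about 32% relative to FCFS. In contrast, no policy lowers the limiting quantile ratio by more than about 2.5%. With $\gamma=0.1$, even this gain disappears once the load exceeds about $0.92$. These values are limits as the percentile tends to 100%, and they are not predictions for a fixed percentile.

## 6 Conclusion

We determined how much preemption can improve heavy response-time tails when its cost grows with attained service. For lognormal and Weibull sizes, the optimal exponent is given by the two inequalities in (2). MLDR approaches it below the cost threshold, and FCFS is optimal up to a constant factor above the threshold. For power-law sizes and costs of order $a^q$ with $0<q\le1$, the optimal index is $\min\{\alpha,(\alpha-1)/q\}$.

Several questions remain. We have not identified the optimal prefactors, or shown that a single policy attains $\eta^*$ exactly below the threshold. MLDR may idle, and it needs to know the load and the size distribution. It would also be useful to know how the threshold changes with size predictions or with batches that share memory.

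## Appendix A: Proof of Lemma 1

We use the *random-sum theorem* [16, Chapter 3]. Let $Y_1,Y_2,\dots$ be i.i.d., nonnegative and subexponential, meaning that $\mathbb P(Y_1+Y_2>t)\sim2\,\mathbb P(Y_1>t)$. If $N$ is an independent count with $\mathbb Ez^N<\infty$ for some $z>1$, then
$$\mathbb P(Y_1+\dots+Y_N>t)\sim\mathbb E[N]\,\mathbb P(Y_1>t).$$
Regularly varying laws are subexponential.

Put $\Lambda=-\ln\bar F$. Assumption 1 gives $\ln b(x)\sim\nu\ln x$ and $xh(x)\to\infty$. Thus $\Lambda(x)/\ln x\to\infty$, and $x^{m+2}\bar F(x)$ is eventually decreasing for every $m$. For large $x$, it follows that
$$\int_x^\infty u^m\bar F(u)\,du\le x^{m+1}\bar F(x).\tag{12}$$

**(a)** The first claim is immediate. For $u$ between $x$ and $x\oplus y$, we have $h(u)=\ln b(u)/w(u)$ and $\ln b(u)\sim\ln b(x)$ uniformly. Also $\int_x^{x\oplus y}du/w(u)\to y$. This uses $w(u)\sim su$ when $s>0$, and $w(u)\sim w(x)$ when $s=0$. Integrating $h$ gives the second claim.

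**(b)** For large $x$, $h(2x)\ge h(x)/3$. Hence $\bar F(x+u)\le\bar F(x)e^{-uh(x)/3}$ for $0\le u\le x$. With (12), this gives
$$\mathbb E[S;S>2x]\le4x\bar F(2x)=o(b(x)\bar F(x)).$$
Since $\bar F(x+yb(x))/\bar F(x)\to e^{-y}$, dominated convergence gives $\mathbb E(S-x)^+\sim b(x)\bar F(x)$. The last claim follows from $x^\zeta h(x/2)\to0$.

**(c)** Karamata's theorem gives $yh(y)/\Lambda(y)\to1-\nu$. For large $y\le t/2$, therefore,
$$\Lambda(t)-\Lambda(t-y)\le yh(y)\le(1-\nu/2)\Lambda(y).$$
By symmetry, it suffices to treat $Y\le X$. That part of the event is covered by $O(t)$ events $\{Y>y,\ X>t-y-1\}$ with $t^\zeta\le y\le t/2$. Each has probability at most
$$t^{O(1)}\bar F(y)\bar F(t-y)\le t^{O(1)}\bar F(t)\,e^{-\nu\Lambda(t^\zeta)/2}.$$
The total is negligible.

**(d)** For a large enough constant $y$ and all large $x$, $S\le x\oplus(-y)$ implies $S+C_0w(S)\le x$. So (a) gives the first claim. By (12), both reweighting by a power and passing to the equilibrium distribution preserve tameness.

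Consider a law whose tail is asymptotic to $\bar F$ times a regularly varying function. By (b) and (c), two independent copies satisfy
$$\mathbb P(Y_1+Y_2>t)\le2\,\mathbb P(Y_1>t-t^\zeta)+\text{negligible}\sim2\,\mathbb P(Y_1>t).$$
The reverse asymptotic bound always holds, so the law is subexponential. Every tame law is stochastically dominated by such a law. By the Pollaczek–Khinchine formula, the workload is a geometric sum of equilibrium sizes. The random-sum theorem shows that it is tame.

**(e)** By (b), the equilibrium tail of $S$ is asymptotic to $b\bar F/\mathbb ES$, so it is subexponential. The FCFS waiting time therefore has tail asymptotic to $\lambda b\bar F/(1-\rho)$. By (b) and (c), adding an independent size does not change this asymptotic. ∎

## Appendix B: Proof of Corollary 2

Fix a feasible $\eta\le\eta^*+\epsilon$. If there is none, use FCFS in place of MLDR below.

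A *cycle* lasts from an arrival at an empty system until the system is next empty. Follow MLPT for the first $M$ time units of each cycle. If the cycle has not ended by then, preempt the running job and follow MLDR, with $a_1>M$, for the rest of the cycle. Jobs present at the switch go to level $0$, with their arrival times as stamps.

At the switch, the ages sum to at most $M$, so the extra restorations take at most $\gamma M$ in total. The remaining pieces are served FCFS with their usual release times. Every job therefore completes at most $(1+\gamma)M$ later than it would under MLDR alone. The hybrid has exponent at most $\eta^*+\epsilon$.

After the switch, the server idles within a cycle only while some job waits for its stamp. The cycle is thus no longer than an $M/G/1$ busy period with sizes $X$ and extra initial work $(1+\gamma)M$. By (11), these sizes are dominated, uniformly in $M$, by a law with load below one and all moments finite. The cycle length and its number of arrivals consequently have fourth moments $O(M^4)$. So the sum of the response times in a cycle has second moment $O(M^4)$.

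Under MLPT, a job's size including overhead is $O(1+S^2)$. The MLPT busy period therefore has all moments finite, and a switch occurs with probability $O(M^{-5})$. The two policies coincide on cycles without a switch. By Cauchy–Schwarz, the expected number of jobs and the expected total response time per cycle converge to their MLPT values as $M\to\infty$. The renewal-reward theorem gives the claim about the mean. ∎
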